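# Short Proofs for Nonsmooth Convex Optimization from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev, Stonyakin and Gasnikov showed that $N$ noisy comparisons with a linear response model minimize a Lipschitz convex or strongly convex function in dimension $d$ with minimax error between $\Omega(d/(\lambda\sqrt N))$ and $\widetilde O(d^{3/2}/(\lambda\sqrt N))$. Their upper bound imports a deep theorem on bandit convex optimization. We prove both bounds from first principles. The upper bound follows from one Gaussian integration by parts and one relative-entropy potential, with no affine positioning of the domain and no matrix concentration. The lower bound is a martingale variance computation that covers the convex and strongly convex cases together. We also give a short proof of their rates for probit comparisons.

## 1 Introduction

It is often easier to learn which of two options is better than to measure either one. This leads to the problem
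$$\min_{x\in Q}f(x),\qquad Q\subset\mathbb R^d\text{ compact and convex},$$
where $f$ is convex and Lipschitz, and each query of a pair of points returns one noisy bit.

**Observation models.** We follow Kovalev, Stonyakin and Gasnikov [1]. For a *Preference Oracle* with a linear link, the mean answer is proportional to $f(x)-f(y)$. The two-sided bound for this model [1, Theorems 3 and 4] is the headline rate of that paper and our main subject. For a *Stochastic Order Oracle* with probit noise, the mean answer is a function of the slope of $f$ between the two points.

**Our contribution.**

- **Upper bound for the linear link** (Theorem 1). We prove the guarantee of [1, Theorem 3] with a different algorithm and without appeal to any optimization result. Beyond elementary Gaussian calculus, the only tool is Azuma's inequality.
- **Lower bound for the linear link** (Theorem 2). A single estimate implies all the bounds of [1, Theorem 4], with better constants.
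- **Probit comparisons** (Theorem 3). Independently of Theorem 1, we recover the rates of [1, Theorem 2] without inverting the link.

**Related work.** In [1], comparisons with a fixed anchor are fed to the online Newton method of Fokkema et al. [2], whose regret theorem carries the difficulty. We keep the anchor and the doubling of the horizon from [1], and replace that theorem as summarized in Table 1.

| Task | Proof through [2] | This paper |
|---|---|---|
| Geometry of $Q$ | John position and a sharp mean-width bound | Not needed |
| Samples outside $Q$ | Steep convex extension, with a Poincaré-type inequality to control its values | Logarithmic extension (Lemma 2) |
| Quadratic surrogate | Approximation estimates and a log-determinant bound for the error | Exact identity (Lemma 1) |
| Random covariance | Concentration of the inverse covariance matrix | One scalar martingale |

*Table 1: Ingredients of the upper bound.*

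Gaussian exponential weights with quadratic losses is a form of online Newton step [7]. It was used for this rate by Lattimore and György [3] and in [2], which also extends the loss beyond $Q$ by a penalty. Bakhtiari et al. [4] and He and Zhang [5] obtain the rate even for adversarial losses, still using a convex extension and a special affine position. Our score is close to the quadratic model of [4], and the divergence theorem is combined with convexity in a related way in [5, Appendix A]. Lee and Valiant [8] earlier used Gaussian averages of a logarithm to optimize star-convex functions. To our knowledge, the weighted identity of Lemma 1 and its use with Lemma 2 are new. Obozov et al. [6] lower the exponent of $d$ for noisy function values by a much longer argument, so we do not claim that $3/2$ is optimal.

For the lower bounds we use the hypercube method, as in Shamir [9], with the $\ell_1$ instances proposed in [1]. The observation behind Theorem 3, that a sign-weighted random direction averages to a multiple of the gradient, appears in [10].

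## 2 Setup and Main Definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi$ for the Euclidean projection onto $Q$, and $f^*=f(x^*)=\min_Qf$. Throughout, $Q\subseteq\mathbb B(c,R)$. The class $\mathcal F_\mu^M$ consists of the $M$-Lipschitz, $\mu$-strongly convex functions on $Q$, where $\mu=0$ means convex.

**Definition 1** (Minimax risk). An algorithm uses a random seed to choose $N$ pairs in $Q\times Q$ adaptively. It receives a fresh answer in $\{\pm1\}$ for each pair and outputs $\hat x_N\in Q$. We set
$$\mathcal L_N=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_\mu^M}\ \mathbb E f(\hat x_N)-f^*.$$
The answer to a pair $(x,x)$ is a fair coin, which the algorithm can toss itself.

Fix $s>0$. For $z,v\in\mathbb R^d$ define
$$H(z)=zz^\top-I,\qquad b(z)=\big(s^{-1}+s(d+1-\|z\|^2)\big)z,$$
and the *score*
$$q(z,v)=\operatorname{tr}H(z)-v^\top H(z)v-\langle b(z),v\rangle .$$
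The upper bound rests on two properties of the score, proved in Appendix A.1.

**Lemma 1.** *Let $Z\sim\mathcal N(0,I)$.*

*(i) Let $F:\mathbb R^d\to\mathbb R$ be Lipschitz and $A$ invertible. If $X=m+sAZ$ and $u=m+Av$, then*
$$\mathbb E\big[F(X)\,q(Z,v)\big]=\mathbb E\big[(1+s\langle Z,v\rangle)\,\langle\nabla F(X),X-u\rangle\big].$$

*(ii) If $|\theta|\,\|H(z)\|_F\le\frac14$, then*
$$\log\mathbb E\,e^{\theta q(z,Z)}\le\theta^2\big(2\|H(z)\|_F^2+\|b(z)\|^2\big).$$

## 3 Preference Oracles

**Assumption 1** (Linear link). The answer $o(x,y)$ has mean $\lambda(f(x)-f(y))$, where $\lambda>0$ and $2\lambda MR\le1$.

**Theorem 1.** *Under Assumption 1 there is an algorithm, which does not need $N$ or $\mu$, such that for all $\mu\ge0$, $f\in\mathcal F_\mu^M$ and $N\ge1$,*
$$\mathbb E f(\hat x_N)-f^*\le\min\Big\{MR,\ \frac{C\,d^{3/2}\log^4(eN)}{\lambda\sqrt N}\Big\},$$
*where $C$ is a universal constant.*

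The proof is in Appendix A. The method runs Algorithm 1 on blocks of doubling length. We state it in coordinates where $c=0$ and $R=1$.

> **Algorithm 1** (Gaussian reweighting with horizon $n$).
> Set $\ell=\log n$, $\ s=1/(60\,\ell\sqrt d)$, $\ \eta=1/(\ell^3\sqrt{dn})$, $\ a=\Pi(0)$ and $p(x)=1+n\operatorname{dist}(x,Q)$. Start from the density $P_1=\mathcal N(0,I)$. For $t=1,\dots,n$:
>
> 1. Write $P_t=\mathcal N(m_t,A_t^2)$ with $A_t\succ0$, and let $v_t(u)=A_t^{-1}(u-m_t)$.
> 2. Draw $Z_t\sim\mathcal N(0,I)$ and set $X_t=m_t+sA_tZ_t$.
> 3. Query $o_t=o(\Pi X_t,a)$ and set $Y_t=o_t/p(X_t)+\log p(X_t)$.
> 4. If $I+2\eta Y_tH(Z_t)\succ0$, set
> $$P_{t+1}(u)\propto P_t(u)\exp\Big(\eta Y_t\,q(Z_t,v_t(u))-\frac{\|u\|^2}{2n}\Big).$$
> Otherwise set $P_{t+1}=P_t$.
>
> Return $\bar x=\frac1n\sum_t\Pi X_t$.

The exponent is quadratic in $u$, so the update gives a Gaussian with inverse covariance $A_t^{-1}(I+2\eta Y_tH(Z_t))A_t^{-1}+I/n$. In particular,
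$$\|A_t\|\le\sqrt n\quad\text{for all }t.\tag{1}$$
A round costs one projection and $O(d^3)$ arithmetic operations.

**Theorem 2.** *Let $\mathbb B(c,r)\subseteq Q$ and $0\le\mu\le M/(8R)$. Under Assumption 1, for every $N\ge1$,*
$$\mathcal L_N\ge\min\Big\{\frac{3Mr}{16},\ \frac{d}{16\lambda\sqrt N}\Big\}.$$

The proof is in Appendix B. This bound dominates the three expressions in [1, Theorem 4]:
$$\min\Big\{\tfrac{Mr}8,\tfrac{\sqrt3\,d}{32\lambda\sqrt N}\Big\},\qquad \min\Big\{\tfrac{21Mr}{256},\tfrac{3\sqrt3\,d}{128\lambda\sqrt N}\Big\},\qquad \min\Big\{\tfrac{\mu r^2}{12},\tfrac{d^2}{144\lambda^2\mu R^2N}\Big\}.$$
For the first two, compare term by term. The third is at most $Mr/96$. It is also at most the geometric mean of its entries, which is below $d/(41\lambda\sqrt N)$.

**Discussion.** Here is the idea of Theorem 1, ignoring logarithms. At $u=x^*$, the weight $1+s\langle Z,v\rangle$ in Lemma 1(i) is almost always at least $\frac12$, and convexity bounds the other factor below by the suboptimality. So each round raises the log-density near $x^*$ by about $\eta$ times the current error. By Lemma 1(ii), renormalizing costs only about $\eta^2d^2$. The total possible gain is about $d$. The average error is therefore about $d/(\eta n)+\eta d^2$, which is $d^{3/2}/\sqrt n$ for our $\eta$.

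## 4 Stochastic Order Oracles

**Assumption 2** (Probit comparisons). For $x\ne y$ the answer has mean $\psi\big((f(x)-f(y))/\|x-y\|\big)$. Here $\psi(t)=2\Phi(t/\sigma)-1$, and $\Phi$ is the standard normal distribution function.

**Theorem 3.** *Let $\mathbb B(c,r)\subseteq Q$ and $0\le\mu\le M/(8R)$. Put $\mathcal T(\rho)=\min\{M\rho,\ d\sigma\rho/\sqrt N,\ d^2\sigma^2/(\mu N)\}$, with $1/0=\infty$. Under Assumption 2,*
$$\tfrac3{128}\,\mathcal T(r)\le\mathcal L_N\le C(1+M/\sigma)^2\,\mathcal T(R).$$
*Here $C$ is universal, and the upper bound is attained by an algorithm that does not need $N$.*

The proof is in Appendix C. It uses one comparison per step, in place of the randomized power series for $\Phi^{-1}$ used in [1].

## 5 Conclusion

The linear-link rate needs only two properties of the extended objective: it increases along rays from the minimizer at a rate controlled by the error, and it grows logarithmically. Giving up convexity of the extension is what removes the geometry of $Q$ from the proof.

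**Limitations and open problems.** We have not optimized constants or logarithms. The optimal power of $d$ is not determined here, and we do not treat the general transfer functions of [1].

# Supplementary Material

## A Upper Bound for the Linear Link

### A.1 Proof of Lemma 1

(i) Let $\varphi(z)=F(m+sAz)$ and $W(z)=(1+s\langle z,v\rangle)(z-v/s)$. Since $X-u=sA(Z-v/s)$, the right-hand side equals $\mathbb E\langle\nabla\varphi(Z),W(Z)\rangle$. Gaussian integration by parts turns this into $\mathbb E[\varphi(Z)(\langle Z,W\rangle-\operatorname{div}W)]$. Finally,
$$\langle z,W\rangle=\|z\|^2-\langle z,v\rangle^2-(s^{-1}-s\|z\|^2)\langle z,v\rangle,\qquad \operatorname{div}W=d+s(d+1)\langle z,v\rangle-\|v\|^2,$$
and the difference of these is $q(z,v)$.

(ii) With $H=H(z)$ and $b=b(z)$, the Gaussian integral gives
$$\log\mathbb E\,e^{\theta q(z,Z)}=\tfrac12\big(\operatorname{tr}(2\theta H)-\log\det(I+2\theta H)\big)+\tfrac12\theta^2\,b^\top(I+2\theta H)^{-1}b .$$
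The eigenvalues $x$ of $2\theta H$ lie in $[-\frac12,\frac12]$, where $x-\log(1+x)\le x^2$ and $(1+x)^{-1}\le2$. ∎

### A.2 A logarithmic extension

Take $c=0$ and $R=1$, so that $\lambda M\le\frac12$. For $x\in Q$ we have $\|x-a\|\le\|x\|\le1$. Hence $g=\lambda(f-f(a))$ is $\frac12$-Lipschitz on $Q$, with $|g|\le\frac12$. Extend it to a convex $\frac12$-Lipschitz function on $\mathbb R^d$ by $g(x)=\min_{y\in Q}\{g(y)+\frac12\|x-y\|\}$. Define
$$F=\frac gp+\log p,\qquad \Delta(x)=\lambda\big(f(\Pi x)-f^*\big)\in[0,1].$$

**Lemma 2.** *For $n\ge2$, the function $F$ is $2n$-Lipschitz, and*
$$\langle\nabla F(x),x-x^*\rangle\ge\tfrac14\Delta(x)\quad\text{for almost every }x.$$
*Moreover, $\big|\mathbb E[Y_t\mid\text{past},Z_t]-F(X_t)\big|\le\frac1{2n}$.*

*Proof.* We have $|g(x)-g(\Pi x)|\le(p(x)-1)/(2n)$. This gives the last claim, since the mean of $o_t$ is $g(\Pi X_t)$. It also gives $|g|\le p/2$. Almost everywhere,
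$$\nabla F=\frac1p\Big(\nabla g+\Big(1-\frac gp\Big)\nabla p\Big),$$
so $\|\nabla F\|\le\frac12+\frac32n\le2n$. Convexity of $g$ and $p$ gives
$$\langle\nabla g,x-x^*\rangle\ge\Delta-\frac{p-1}{2n},\qquad\langle\nabla p,x-x^*\rangle\ge p-1\ge0.$$
Therefore $\langle\nabla F,x-x^*\rangle\ge\big(\Delta+\frac14(p-1)\big)/p\ge\Delta/4$. ∎

### A.3 Proof of Theorem 1

In Steps 1–4 we assume $n\ge\max\{n_0,d^3\}$, where $n_0$ is a large universal constant. Constants in $O(\cdot)$ are universal and do not depend on $n_0$. We write $\mathbb E_t$ for expectation given the history before round $t$.

Let $U\sim\mathcal N(x^*,n^{-6}I)$ be independent of the run, and let $\mathbb E_U$ average over $U$ alone. The potential is
$$D_t=\operatorname{KL}\big(\mathcal N(x^*,n^{-6}I)\,\big\|\,P_t\big)\ge0,\qquad D_1\le3d\ell+1 .$$
Call round $t$ *regular* if $D_t\le5d\ell$. This depends only on earlier rounds. In Steps 1–3 we fix a regular round, condition on its history, and drop the index $t$ where possible.

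*Step 1. Sizes.* Put $V=v_t(U)$, $\ \bar v=\mathbb E_UV=v_t(x^*)$, $\ \Sigma=\operatorname{Cov}V$ and $\bar q=\mathbb E_U\,q(Z,V)$. Since $\log x\le x/2$,
$$2D_t=\|\bar v\|^2+\operatorname{tr}\Sigma-\log\det\Sigma-d\ge\tfrac12\mathbb E_U\|V\|^2-d .$$
Thus $\mathbb E_U\|V\|^2\le22d\ell$. Together with (1), this gives
$$\|X-x^*\|=\|A(sZ-\bar v)\|\le n(1+\|Z\|),\qquad p(X)\le1+n^2(1+\|Z\|).\tag{2}$$

For a nonzero $S\succeq0$, diagonalization and Jensen's inequality give $\mathbb E\exp\big(Z^\top SZ/(4\operatorname{tr}S)\big)\le\sqrt2$. Apply Markov's inequality with $S=I$ and with $S=\mathbb E_UVV^\top$. It shows that the event
$$G=\big\{\|Z\|^2\le40d\ell,\ \ \mathbb E_U\langle Z,V\rangle^2\le880d\ell^2\big\}$$
fails with probability at most $3n^{-10}$.

On $G$ we have $s|\langle Z,\bar v\rangle|\le\sqrt{880}/60<\frac12$, and the scalar factor in $b(Z)$ is $O(\ell\sqrt d)$. Hence, on $G$,
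$$|Y|=O(\ell),\qquad\|H(Z)\|_F=O(d\ell),\qquad\|b(Z)\|=O(d\ell^{3/2}),\qquad|\bar q|=O(d\ell^2).\tag{3}$$

*Step 2. The change in the potential.* On $G$, (3) gives $|\eta Y|\,\|H(Z)\|_F=O(\sqrt{d/n})\le\frac14$, so the update is performed. Its normalizing constant is at most $\mathbb E_{u\sim P_t}e^{\eta Yq(Z,v_t(u))}$, and $v_t(u)$ is standard normal under $P_t$. By Lemma 1(ii), the logarithm of this constant is at most $O(\eta^2d^2\ell^5)=O(d/n)$. Also $\mathbb E_U\|U\|^2\le2$. Therefore
$$D_{t+1}\le D_t-\eta\,\xi_t+O(d/n)\quad\text{on }G,\qquad\text{where }\xi_t:=\mathbf 1_G\,Y\bar q.\tag{4}$$

*Step 3. The drift.* We show that
$$\mathbb E_t\xi_t\ge\tfrac18\mathbb E_t\Delta(X)-O(d\ell^2/n).\tag{5}$$
Let $\Gamma=(1+s\langle Z,\bar v\rangle)\langle\nabla F(X),X-x^*\rangle$. Apply Lemma 1(i) at $u=U$ and average over $U$:
$$\mathbb E_t[F(X)\bar q-\Gamma]=\mathbb E_t\mathbb E_U\big[(1+s\langle Z,V\rangle)\langle\nabla F(X),x^*-U\rangle\big].$$
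The weight has second moment $1+s^2\mathbb E_U\|V\|^2\le2$. By Cauchy–Schwarz, the right-hand side is at most $\sqrt2\cdot2n\cdot\sqrt d\,n^{-3}=O(1/n)$ in absolute value.

On $G$ the weight in $\Gamma$ is at least $\frac12$, so Lemma 2 gives $\Gamma\ge\Delta(X)/8$. Consequently, almost surely,
$$\mathbf 1_GF(X)\bar q-\tfrac18\Delta(X)\ \ge\ \big(F(X)\bar q-\Gamma\big)-\mathbf 1_{G^c}\big(F(X)\bar q-\Gamma+\tfrac18\Delta(X)\big).$$
For every $Z$, (2) and $\mathbb E_U\|V\|^2\le22d\ell$ give the crude bounds
$$|F(X)|=O(n)(1+\|Z\|),\qquad|\bar q|=O(n)(1+\|Z\|)^3,\qquad|\Gamma|\le2n^2(1+\|Z\|)^2.$$
The factor multiplying $\mathbf 1_{G^c}$ thus has $L^2$ norm $O(n^2d^2)=O(n^3)$. By Cauchy–Schwarz, that term contributes $O(n^{-2})$ to the expectation. Finally, replacing $F(X)$ by $Y$ on $G$ costs $O(d\ell^2/n)$, by Lemma 2 and (3). This proves (5).

*Step 4. Induction.* Set $\xi_t=0$ in rounds that are not regular. By (3), the martingale $\sum_{k\le t}(\xi_k-\mathbb E_k\xi_k)$ has increments $O(d\ell^3)$. By Azuma's inequality and a union bound, the following hold together with probability at least $1-2/n$:

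- the martingale stays above $-O(d\ell^3\sqrt{n\ell})$ for all $t\le n$;
- the event $G$ occurs in every regular round.

Assume both, and suppose that rounds $1,\dots,t$ are regular. Summing (4) and using (5),
$$D_{t+1}+\frac\eta8\sum_{k\le t}\mathbb E_k\Delta(X_k)\le D_1+O\big(d+\eta d\ell^2+\eta d\ell^3\sqrt{n\ell}\big)\le3d\ell+O\big(d+\sqrt{d\ell}\big)\le5d\ell ,$$
provided $n_0$ is large enough. Since $\Delta\ge0$, round $t+1$ is regular too. Round 1 is regular, so the display holds at $t=n$, and $\sum_{k\le n}\mathbb E_k\Delta(X_k)\le40d\ell/\eta$.

On the exceptional event this sum is at most $n$. Convexity of $f$ now yields
$$\lambda\big(\mathbb Ef(\bar x)-f^*\big)\le\frac{40d\ell}{\eta n}+\frac2n\le\frac{42\,d^{3/2}\ell^4}{\sqrt n}.$$

*Step 5. Doubling.* Return to the original scale, and let $B_n=C_0d^{3/2}\log^4(en)/(\lambda\sqrt n)$ with $C_0=\max\{42,\sqrt{n_0}\}$. The anchor has error at most $MR\le1/(2\lambda)$.

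In a block of length $n$, output $a$ if $B_n\ge MR$. This includes every $n<\max\{n_0,d^3\}$. Otherwise run Algorithm 1. As in [1], this test is the only use of $\lambda$ and $M$. The expected error of the block is at most $\min\{MR,B_n\}$.

Run blocks of lengths $1,2,4,\dots$ and report the output of the last completed one. After $N$ calls its length lies in $[N/4,N]$, which proves the theorem with $C=2C_0$. ∎

## B Lower Bound for the Linear Link

### B.1 Proof of Theorem 2

*Step 1. The instances.* Take $c=0$. Let $\alpha,\rho>0$ satisfy
$$\alpha\le\frac M{2\sqrt d},\qquad\rho\le\frac r{\sqrt d},\qquad\mu\rho\le\frac\alpha4,\tag{6}$$
and put $\tau=\alpha\rho$. For $v\in\{\pm1\}^d$ let
$$f_v(x)=\tfrac\mu2\|x\|^2+\alpha\|x-\rho v\|_1.$$
This function is $\mu$-strongly convex and $\frac58M$-Lipschitz on $Q$. Let $c_i(x)$ be $x_i/\rho$ clipped to $[-1,1]$. Then
$$f_v(x)=\tfrac\mu2\|x\|^2+\alpha\sum_i\max\{|x_i|,\rho\}-\tau\sum_iv_ic_i(x).\tag{7}$$
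Since $\rho v\in Q$, we have $f_v^*\le\mu d\rho^2/2\le d\tau/8$. Hence
$$f_v(x)-f_v^*\ge\tau\Big(\frac{7d}8-\sum_iv_ic_i(x)\Big).$$

*Step 2. Posterior means.* Draw $v$ uniformly. Let $\mathcal G_{i,t}$ be generated by the seed, the first $t$ answers and $(v_j)_{j\ne i}$. The martingale $\hat v_{i,t}=\mathbb E[v_i\mid\mathcal G_{i,t}]$ starts at $0$, and
$$\mathbb E[v_ic_i(\hat x_N)]=\mathbb E[\hat v_{i,N}\,c_i(\hat x_N)]\le(\mathbb E\hat v_{i,N}^2)^{1/2}.$$
By orthogonality of martingale increments and Cauchy–Schwarz,
$$\sum_{i,t}\mathbb E(\hat v_{i,t}-\hat v_{i,t-1})^2\le\frac d4\quad\Longrightarrow\quad\mathbb E\big[f_v(\hat x_N)-f_v^*\big]\ge\frac{3d\tau}8.\tag{8}$$

*Step 3. One answer.* Choose $\alpha=M/(2\sqrt d)$ and $\rho=\tau/\alpha$, where $\tau=\min\{Mr/(2d),\,1/(6\lambda\sqrt N)\}$. These satisfy (6).

Condition on $\mathcal G_{i,t-1}$, which fixes the query. By (7), the mean of $o_t$ given $v_i$ is affine in $v_i$, with slope at most $2\lambda\tau$ in absolute value. So $|\operatorname{Cov}(v_i,o_t)|\le2\lambda\tau$. The mean of $o_t$ has absolute value at most $\lambda\cdot\frac58M\cdot2R\le\frac58$, so $\operatorname{Var}o_t\ge\frac{39}{64}$.

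Because $o_t$ takes only two values, $\hat v_{i,t}$ is affine in $o_t$. Therefore
$$\operatorname{Var}\hat v_{i,t}=\frac{\operatorname{Cov}(v_i,o_t)^2}{\operatorname{Var}o_t}\le9\lambda^2\tau^2\le\frac1{4N}.$$
Now (8) gives $\mathcal L_N\ge3d\tau/8$, which is the claim. ∎

## C Probit Comparisons

### C.1 Proof of the upper bound in Theorem 3

*Step 1. The mean direction.* Take $c=0$, let $e$ be uniform on the unit sphere, and put $\kappa=\psi(M)/(dM)$. Note that $1/\kappa=O(d\sigma(1+M/\sigma))$.

For $0<\|g\|\le M$, symmetry gives $\mathbb E[\psi(\langle g,e\rangle)e]=k\,g$ for a scalar $k$. Since $\psi$ is odd and concave on $[0,\infty)$,
$$k\|g\|^2=\mathbb E[\psi(\langle g,e\rangle)\langle g,e\rangle]\ge\kappa\|g\|^2.$$
So at every interior point $y$ where $f$ is differentiable,
$$\mathbb E\big[\psi(\langle\nabla f(y),e\rangle)\langle e,y-x^*\rangle\big]\ge\kappa\big(f(y)-f^*+\tfrac\mu2\|y-x^*\|^2\big).\tag{9}$$

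*Step 2. The iteration.* Let $\gamma_t>0$, $\ \delta_t\in(0,1)$ and $h_t\in(0,\delta_tr/2)$. Start from $x_1=0$. In round $t$, draw $y_t$ uniformly from $\mathbb B((1-\delta_t)x_t,\delta_tr/2)$ and draw a fresh direction $e_t$. Query the pair $(y_t+h_te_t,\,y_t)$, which lies in $Q\times Q$, and set $x_{t+1}=\Pi(y_t-\gamma_to_te_t)$.

By convexity, almost surely (dropping $t$),
$$0\le\frac{f(y+he)-f(y)}h-\langle\nabla f(y),e\rangle\le\langle\nabla f(y+he)-\nabla f(y),e\rangle .$$
Given $x$ and $e$, the laws of $y$ and $y+he$ are within $dh/(\delta r)$ in total variation. The right-hand side therefore has mean at most $2Mdh/(\delta r)$.

Let $D_t=\mathbb E\|y_t-x^*\|^2$. Since $\psi$ is $\sigma^{-1}$-Lipschitz, (9) gives
$$D_{t+1}\le D_t-2\kappa\gamma_t\big(\mathbb Ef(y_t)-f^*+\tfrac\mu2D_t\big)+\gamma_t^2+\Big[4R^2\delta_{t+1}+\frac{8\gamma_tRMdh_t}{\sigma\delta_tr}\Big].$$
Choose the $\delta_t$, and then the $h_t$, so that the bracket is at most $\gamma_t^2$. Then
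$$\mathbb Ef(y_t)-f^*\le\frac{D_t-D_{t+1}}{2\kappa\gamma_t}-\frac\mu2D_t+\frac{\gamma_t}\kappa .$$

*Step 3. Summation.* With $\gamma_t=R/\sqrt t$ and $D_t\le4R^2$, summing shows that the average of $y_1,\dots,y_n$ has expected error at most $4R/(\kappa\sqrt n)$.

If $\mu>0$, take instead $\gamma_t=2/(\kappa\mu(t+1))$ and multiply the inequality by $t$. The distance terms telescope, and the average with weights proportional to $t$ has expected error at most $4/(\kappa^2\mu n)$.

The point $c$ has error at most $MR$. Use the best of these three guarantees in each block, and double the block length as in Appendix A.3. ∎

### C.2 Proof of the lower bound in Theorem 3

Use Steps 1–2 of Appendix B with
$$\alpha=\frac{\min\{M,\,d\sigma/\sqrt N\}}{2\sqrt d},\qquad\rho=\min\Big\{\frac r{\sqrt d},\frac\alpha{4\mu}\Big\}.$$
Condition on $\mathcal G_{i,t-1}$, and let the query be $(x,y)$ with $x\ne y$. By (7), the answer can be realized as the sign of $W=\text{const}+\beta_iv_i+\mathcal N(0,1)$, where
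$$\beta_i=-\frac{\tau\,(c_i(x)-c_i(y))}{\sigma\|x-y\|},\qquad\sum_i\beta_i^2\le\frac{\alpha^2}{\sigma^2}\le\frac d{4N}.$$
The posterior mean $\pi(W)=\mathbb E[v_i\mid W]=\tanh(\beta_iW+\text{const})$ is $|\beta_i|$-Lipschitz in $W$. Hence
$$\operatorname{Var}\hat v_{i,t}\le\operatorname{Var}\pi(W)=\operatorname{Cov}(\pi(W),v_i)\le\tfrac12\big|\mathbb E[\pi(W)\mid v_i=1]-\mathbb E[\pi(W)\mid v_i=-1]\big|\le\beta_i^2.$$
So (8) applies. Using $M^2/\mu\ge Mr$, we get $d\tau=\min\{\alpha r\sqrt d,\ d\alpha^2/(4\mu)\}\ge\mathcal T(r)/16$, and therefore $\mathcal L_N\ge\frac3{128}\mathcal T(r)$. ∎
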